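# The Attainable Set in Diffusion Coefficient Estimation and a Logarithmic Law for the Modelling Error

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

We consider the estimation of the coefficient $a$ in

$$-\operatorname{div}(a\nabla u)+cu=f\ \text{ in }\Omega\subset\mathbf R^n,\qquad u=0\ \text{ on }\partial\Omega,\tag{1.1}$$

from an observation $z$ of $u=u(a)$. Here $n=2$ or $3$, $\Omega$ is a bounded $C^2$ domain, and $c,f\in L^2$ with $c\ge0$. Given $\nu\in H^2$ with $\min\nu>0$, the attainable sets are

$$V_\gamma=\{u(a):a\in H^2,\ a\ge\nu,\ |a|_{H^2}\le\gamma\},\qquad V_\infty=\bigcup_\gamma V_\gamma .$$

In the stability theory of Colonius and Kunisch [CK] the observation need not lie in $V_\gamma$. Its distance from $V_\gamma$ measures the modelling error and restricts the regularization parameters for which stability is proved. The bound $\gamma$ serves to secure the existence of minimizers, and it is noted in [CK, section 4] that the regularized solutions may diverge without it. We ask how much of the modelling error is caused by this bound. For which $z$ does $\operatorname{dist}(z,V_\gamma)$ tend to zero as $\gamma\to\infty$, and how fast?

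The answers are expressed through the residual

$$R(z)=f-cz+\operatorname{div}(\nu\nabla z).$$

Section 2 contains a dual estimate for the distance. In section 3 we determine the closure of $V_\infty$ for $n=3$ and for simply connected planar domains. It is the same in $L^2$ and in $H^1_0$. For $n=3$, a nonnegative $z\in H^2\cap H^1_0$ lies in the closure if and only if

$$\int_{\{z>t\}}R(z)\,dx\ge0\quad\text{for all }t>0.\tag{1.2}$$

In the plane the inequality must hold on each component of $\{z>t\}$ separately.

Section 4 contains the main result. It concerns $n=3$ and the distance $d_\gamma$ from $z$ to $V_\gamma$ in the energy norm. We assume that $\partial\Omega$ is smooth and connected, and that $z$ is a smooth Morse function satisfying (1.2), with no critical point on $\partial\Omega$ and no interior local minimum. If the inequality holds on every component, then $d_\gamma$ decays at least like a power of $\gamma$. Otherwise $d_\gamma^2$ has the exact order $1/\log\gamma$. If in the second case $z$ has exactly two local maxima, then

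$$\lim_{\gamma\to\infty}d_\gamma^2\log\gamma=6\pi\inf_\Gamma\int_\Gamma\nu\,(t_*-z)_+^2\,d\sigma .\tag{1.3}$$

Here $\Gamma$ runs through the curves joining the two maxima, and $t_*$ is the supremum of the levels at which some component violates the inequality.

In section 5 we deduce, in the situation of (1.3), that the solutions of the regularized energy norm problem without a norm bound grow like $\beta^{-1/2+o(1)}$ as the regularization parameter $\beta$ tends to zero. We also show that arbitrarily small errors in $f$ can produce this situation.

Exact attainability has been studied by integration along gradient lines [Ri, BMT]. Stability for nonattainable $H^1$ observations in the plane is treated in [ChK]. Under two-sided pointwise bounds on $a$, the closure of the attainable set is described by homogenization theory [Tar]. Without an upper bound, thin highly conducting fibres produce nonlocal limits in dimension three [BeB]. The closest earlier result is that of Camar-Eddine and Seppecher [CS], who identified the Mosco closure of the diffusion energies for $n\ge3$ in terms of Dirichlet forms. Briane and Casado-Díaz [BC] showed that nonlocal effects do not occur for equicoercive energies in the plane.

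The necessity of (1.2) is the classical level set estimate [St, Tal], and its sufficiency for approximation in $L^2$ is what [CS] would lead one to expect. Our proof is independent of [CS] and gives convergence in the energy norm. The cited works on unbounded coefficients identify limit energies, whereas (1.3) gives the size of the coefficients needed to reach a prescribed accuracy. We know of no earlier result of this type.

Several ideas are borrowed. The duality between conductivities and gradient constraints is familiar from mass optimization [BoB]. Monotone maps and Kirszbraun's theorem are used similarly for cable networks in [BMMS]. The treatment of planar level sets follows [ABC], and the slicing in Lemma 4.3 resembles that used for vortex lines in [Sa].

**Notation.** Function spaces are taken over $\Omega$ unless indicated otherwise, and functions in $H^1_0$ are extended by zero. We write $(\cdot,\cdot)$ for the $L^2$ product and $d\sigma$ for arclength, and we put

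$$[v,w]=\int_\Omega(\nu\nabla v\cdot\nabla w+cvw)\,dx,\qquad\|v\|=[v,v]^{1/2},\qquad d_\gamma=\inf_{u\in V_\gamma}\|u-z\|.$$

The energy norm $\|\cdot\|$ is equivalent to the $H^1_0$ norm, and $\langle R(z),w\rangle=(f,w)-[z,w]$ for $z,w\in H_0^1$. Every $u\in V_\infty$ belongs to $H^2$ and satisfies $\|u\|\le M:=\|u(\nu)\|$. We abbreviate $R(z)$ by $R$. If $z\in H^2$, then $R\in L^2$.

## 2. A Dual Estimate for the Distance to the Attainable Set

In this section and in Theorem 3.1 we allow $m\ge1$ experiments with the same coefficient. Thus $f$, $u$ and $z$ take values in $\mathbf R^m$, and $|\nabla u|$ is the Frobenius norm.

**Lemma 2.1** Let $B$ be a convex set of nonnegative functions in $C^\infty(\bar\Omega)$ with $0\in B$. Let $y,z\in H^1_0$ and $d\in\mathbf R$ satisfy
$$\|y-z\|\le d\le\|u(\nu+b)-z\|\quad\text{for all }b\in B.$$
Then there exists $v\in H^1_0$ with $\|v\|\le M$ such that

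$$d\,(d-\|y-z\|)+\frac12\int_\Omega b\,(|\nabla v|^2-|\nabla y|^2)\,dx\le\langle R,v-y\rangle\quad\text{for all }b\in B.\tag{2.1}$$

*Proof.* Put $F(b,v)=\langle R,v-y\rangle-\frac12\int b(|\nabla v|^2-|\nabla y|^2)$. Testing the equation for $u=u(\nu+b)$ with $u-y$ gives

$$[u-z,u-y]=\langle R,u-y\rangle-\int b\,\nabla u\cdot\nabla(u-y)\le F(b,u).$$

The left side is at least $\|u-z\|(\|u-z\|-\|y-z\|)\ge d(d-\|y-z\|)$.

The function $F$ is affine in $b$. In $v$ it is concave and weakly upper semicontinuous on the weakly compact ball $\|v\|\le M$. The minimax theorem [Fa] therefore yields
$$\max_v\inf_bF=\inf_b\max_vF\ge d(d-\|y-z\|).\qquad\square$$

If $B$ contains all nonnegative smooth functions, then (2.1) forces $|\nabla v|\le|\nabla y|$ a.e. The next lemma strengthens this constraint by varying $y$.

**Lemma 2.2** Let $G\subset H^1_0$ be weakly compact and let $U\subset H^1_0$ be open. Suppose that for each $y\in U$ there is $v\in G$ with $|\nabla v|\le|\nabla y|$ a.e. Let $z\in U$.

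(i) If $n=2$, then $G$ contains a function $v$ with $|\partial_ev|\le|\partial_ez|$ a.e. for every direction $e$.

(ii) If $n=3$, then $G$ contains a function $\Psi\circ z$, where $\Psi:\mathbf R^m\to\mathbf R^m$ is $1$-Lipschitz and $\Psi(0)=0$.

*Proof.* Both conclusions persist under strong limits in $z$, by weak lower semicontinuity and the Arzelà–Ascoli theorem respectively. We may thus assume $z\in C_c^\infty(\Omega)$. If $y\in C_c^\infty(\Omega)$ and $|\nabla v|\le|\nabla y|$, then $v$ is Lipschitz, and mollification shows that

$$|v(x)-v(x')|\le\int_\Gamma|\nabla y|\,d\sigma\tag{2.2}$$

for every smooth arc $\Gamma$ from $x$ to $x'$.

We shall *flatten* a function $y\in C_c^\infty(\Omega)$ along a smooth simple compact arc $\Gamma\subset\Omega$ as follows. Let $\Pi$ be the nearest point projection onto a slightly longer arc. Let $\zeta_r$ be a cutoff function which equals $1$ near $\Gamma$, is supported within distance $r$ of $\Gamma$, and satisfies $|\nabla\zeta_r|\le C/r$. Put
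$$y_r=y+\zeta_r(y\circ\Pi-y).$$
Then $|\nabla y_r|=|\partial_\sigma y|$ on $\Gamma$. For small $r$ we have $|\nabla y_r(x)|\le C\sup_{B(x,r)}|\nabla y|$ with an absolute constant $C$. In particular $y_r\to y$ in $H^1_0$.

(i) Choose segments $\Gamma_1,\Gamma_2,\dots$ in $\Omega$, no two collinear, which are dense among all segments in $\Omega$. Remove from $\Gamma_1,\dots,\Gamma_k$ open pieces of total length less than $1/k$ that contain their intersection points. Flatten $z$ along the remaining disjoint segments. This gives uniformly Lipschitz functions $y_k\in U$.

The corresponding $v_k\in G$ have a subsequence converging uniformly to some $v\in G$. By (2.2),
$$|v(x)-v(x')|\le\int_{[x,x']}|\partial_\sigma z|\,d\sigma$$
whenever $[x,x']$ is one of the $\Gamma_j$. By density this holds for all segments, and (i) follows by differentiation.

(ii) Choose pairs $(x_j,x_j')$ dense in $\Omega\times\Omega$, with all points distinct, and fix $k$. Since $n=3$, the first $k$ pairs can be joined by disjoint smooth simple arcs $\Gamma_j\subset\Omega$. On $\Gamma_j$ choose a smooth function $g_j$ which equals $z$ near the endpoints and has total variation at most $|z(x_j)-z(x_j')|+1/k$.

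Arcs in $\mathbf R^3$ have capacity zero. Hence there are cutoff functions $\chi_j$, equal to $1$ near $\Gamma_j$, with arbitrarily thin supports and arbitrarily small $H^1$ norms. The function
$$z+\sum_{j\le k}\chi_j\cdot\big((g_j-z)\circ\Pi_j\big),$$
where $g_j-z$ is continued by zero, equals $g_j$ on $\Gamma_j$ and equals $z$ in fixed balls about the endpoints. Flattening it along the arcs gives a sequence in $U$ which converges to $z$ in $H^1_0$ and is uniformly Lipschitz near the endpoints.

A subsequence of the corresponding elements of $G$ converges weakly, and uniformly near the endpoints, to some $v^k\in G$. We have $|\nabla v^k|\le|\nabla z|$ and, by (2.2),

$$|v^k(x_j)-v^k(x_j')|\le|z(x_j)-z(x_j')|+1/k\qquad(j\le k).$$

A uniform accumulation point $v\in G$ of $(v^k)$ satisfies $|v(x)-v(x')|\le|z(x)-z(x')|$ on $\bar\Omega$. Thus $v=\Psi\circ z$ with $\Psi$ $1$-Lipschitz on $z(\bar\Omega)$. The boundary values give $\Psi(0)=0$, and Kirszbraun's theorem extends $\Psi$ to $\mathbf R^m$. $\square$

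## 3. The Attainable Set without a Norm Bound

A map $\Phi:\mathbf R^m\to\mathbf R^m$ is called monotone if $(\Phi(\xi)-\Phi(\xi'))\cdot(\xi-\xi')\ge0$ for all $\xi,\xi'$.

**Theorem 3.1** Let $n=3$ and $m\ge1$. The following are equivalent.

(i) $z$ lies in the $L^2$ closure of $V_\infty$.

(ii) $z$ lies in the $H^1_0$ closure of $V_\infty$.

(iii) $z\in H^1_0$, and $\langle R(z),\Phi\circ z\rangle\ge0$ for every monotone Lipschitz map $\Phi$ with $\Phi(0)=0$.

**Theorem 3.2** Let $n=2$, $m=1$, and let $\Omega$ be simply connected. Then (i) and (ii) are each equivalent to

(iii′) $z\in H^1_0$, and $\langle R(z),w\rangle\ge0$ for every $w\in H^1_0$ such that $\nabla w=\theta\nabla z$ with $0\le\theta\in L^\infty$.

**Remark 3.3** Let $m=1$ and $0\le z\in H^2\cap H^1_0$. Since $\Phi(z)=\int_0^\infty\Phi'(t)1_{\{z>t\}}\,dt$, condition (iii) is (1.2). In (iii′) one may take $w=1_D\min\{(z-t)/\varepsilon,1\}$, where $D$ is any component of $\{z>t\}$. Hence (iii′) implies $\int_DR\ge0$.

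**Remark 3.4** Let $m=1$, $\nu=f=1$ and $c=0$. For $n=3$ every nonnegative $z\in C_c^\infty(\Omega)$ with $|\Delta z|\le1$ satisfies (1.2). Such a function may have strict interior local minima, although no element of $V_\infty$ has one. Thus data violating the minimum principle can be fitted arbitrarily well in $H^1_0$.

**Proof of Theorem 3.1** Clearly (ii) implies (i).

Assume (i), and let $u_k=u(a_k)\to z$ in $L^2$. Then $u_k\to z$ weakly in $H^1_0$ and strongly in $L^4$. Suppose first that $\Phi$ is also $C^1$, and let $\Theta$ be the square root of the symmetric part of $D\Phi$. Testing with $\Phi(u_k)$ and using $a_k\ge\nu$ gives

$$\int\nu\,|\Theta(u_k)\nabla u_k|^2\le(f-cu_k,\Phi(u_k)).$$

Since $\Theta(u_k)\nabla u_k\rightharpoonup\Theta(z)\nabla z$ in $L^2$, we obtain $\langle R,\Phi\circ z\rangle\ge0$. A general $\Phi$ is treated by mollifying it and subtracting the value at $0$, since the compositions with $z$ converge weakly in $H^1_0$. This proves (iii).

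Assume (iii), and suppose that $d=\inf_{u\in V_\infty}\|u-z\|>0$. The set

$$G=\{v\in H^1_0:\ \|v\|\le M,\ \langle R,v-z\rangle\ge d^2/2\}\tag{3.1}$$

is weakly compact. Apply Lemma 2.1 with $B$ the set of all nonnegative smooth functions. It shows that the hypothesis of Lemma 2.2 holds on a small ball $U$ about $z$. Hence $G$ contains a function $\Psi\circ z$, and the monotone map $\Phi=\mathrm{id}-\Psi$ violates (iii). $\square$

**Proof of Theorem 3.2** Assume (iii′). If (ii) fails, then Lemmas 2.1 and 2.2 give an element $v$ of the set (3.1) with $|\partial_ev|\le|\partial_ez|$ for all $e$. Thus $\nabla v=\theta\nabla z$ with $|\theta|\le1$, and $w=z-v$ violates (iii′).

It remains to derive (iii′) from (i). Let $u_k=u(a_k)\to z$ in $L^2$.

*Step 1: uniform convergence* (compare [BC]). Since $(u_k)$ is bounded in $H^1$, the Courant–Lebesgue lemma applies. For each $x$, $k$ and small $\delta$ it gives $r\in(\delta,\sqrt\delta)$ such that the oscillation of $u_k$ on $\partial B(x,r)$ is at most $C|\log\delta|^{-1/2}$. If the disc meets $\partial\Omega$, then so does the circle. On $O=B(x,r)\cap\Omega$, Stampacchia's estimate [St] reads

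$$\operatorname{osc}_Ou_k\le\operatorname{osc}_{\partial O}u_k+C|O|^{1/3}|f-cu_k|_{L^{3/2}},$$

where $C$ depends only on $\min\nu$. The last norm is bounded. Hence $(u_k)$ is equicontinuous and $u_k\to z$ uniformly.

*Step 2: components of level sets.* Write $\langle R,w\rangle=\int F\cdot\nabla w$ with $F\in L^2$. Let $\varphi$ be a Borel representative of $F\cdot\nabla z/|\nabla z|$, taken as zero where $\nabla z=0$.

Let $I$ be a bounded open interval with $0\notin\bar I$, let $O$ be a component of $z^{-1}(I)$, and let $0\le\psi\in C_c(I)$. For large $k$, Step 1 shows that $\psi(u_k)$ vanishes near $\partial O$. The field $1_O\psi(u_k)\nabla u_k$ is therefore curl free and compactly supported in $\Omega$. Since $\mathbf R^2\setminus\Omega$ is connected, it is the gradient of some $w_k\in H^1_0$. Testing with $w_k$ gives
$$\int_O\nu\,\psi(u_k)|\nabla u_k|^2\le(f-cu_k,w_k).$$
Passing to the limit as in the preceding proof, we find $\int_O\psi(z)\,\varphi\,|\nabla z|\ge0$.

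The coarea formula holds for continuous Sobolev functions [MSZ]. It gives a Borel null set $E\ni0$ such that, for $t\notin E$, the set $z^{-1}(t)$ has finite length, $\varphi$ is integrable on it, and
$$\int_{O\cap z^{-1}(t)}\varphi\,d\mathcal H^1\ge0$$
for all $O$ belonging to intervals $I\ni t$ with rational endpoints.

Let $K$ be a component of $z^{-1}(t)$. Take such intervals $I_j$ shrinking to $t$, with $\bar I_{j+1}\subset I_j$, and let $O_j$ be the components containing $K$. The set $\bigcap O_j=\bigcap\bar O_j$ is connected and so equals $K$. Hence

$$\int_K\varphi\,d\mathcal H^1\ge0 .\tag{3.2}$$

A disjoint family of triods in the plane is countable [Mo]. Enlarging $E$, we may assume that $z^{-1}(t)$ contains no triod for $t\notin E$. Continua of finite length are arcwise connected, so every Jordan curve in such a level set is an entire component.

*Step 3.* Let $w$ be as in (iii′). The coarea formula gives

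$$\langle R,w\rangle=\int\varphi\,|\nabla w|\,dx=\int_{\mathbf R}\int_{\partial^*\{w>s\}}\varphi\,d\mathcal H^1\,ds .\tag{3.3}$$

Up to a null set, the reduced boundary of a planar set of finite perimeter is a countable, essentially disjoint union of rectifiable Jordan curves [ACMM]. Denote these curves by $K_{s,i}$. For a.e. $s$ their tangents are a.e. orthogonal to $\nabla w$. The mollifications $z_j$ of $z$ therefore satisfy

$$\int\sum_i\operatorname{osc}_{K_{s,i}}z_j\,ds\le\int|\det(\nabla z_j,\nabla w)|\,dx\to0 .$$

By Fatou's lemma, $z$ is constant on each $K_{s,i}$ for a.e. $s$. Moreover $\nabla z$, and hence $\nabla w$, vanishes a.e. on $z^{-1}(E)$. So for a.e. $s$ none of these constants lies in $E$. Thus (3.2) applies to each $K_{s,i}$, and (3.3) is nonnegative. $\square$

## 4. The Modelling Error for Large Norm Bounds

From now on $m=1$. The following assumption will be used.

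**(H)** $\partial\Omega$ is connected and of class $C^\infty$. The function $z\in C^\infty(\bar\Omega)$ satisfies $z=0$ and $\nabla z\ne0$ on $\partial\Omega$. Its critical points are nondegenerate, and none is a local minimum.

In particular $z>0$ in $\Omega$. We call the local maxima of $z$ *peaks*, and the components of $\{z>t\}$, $t>0$, *hills at level $t$*. Every hill contains a peak. A hill $D$ is *deficient* if $\int_DR<0$. Let $t_*$ be the supremum of the levels of deficient hills, with $t_*=0$ if there is none. Put

$$L=\inf\Big\{\int_\Gamma\nu\,(t_*-z)_+^2\,d\sigma:\ \Gamma\text{ a rectifiable curve in }\Omega\text{ through all peaks}\Big\}.$$

**Theorem 4.1** Let $n=3$, and let $z$ satisfy (H) and (1.2).

(i) If no hill is deficient, then $d_\gamma=O(\gamma^{-1/200})$.

(ii) If some hill is deficient, then
$$0<\liminf_{\gamma\to\infty}d_\gamma^2\log\gamma\le\limsup_{\gamma\to\infty}d_\gamma^2\log\gamma\le6\pi L .$$

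(iii) If some hill is deficient and $z$ has exactly two peaks, then
$$\lim_{\gamma\to\infty}d_\gamma^2\log\gamma=6\pi L .$$

**Remark 4.2** The constant has the following interpretation. A deficient hill must be fed from another hill through a thin wire. A wire of radius $r$ needs a conductivity of order $r^{-2}$, whose $H^2$ norm is of order $r^{-3}$. Holding the wire at the potential $t_*$ costs the energy $2\pi\nu(t_*-z)^2/\log(1/r)$ per unit length, and $\log(1/r)\approx\frac13\log\gamma$.

We have not optimized the exponent in (i). We do not determine the constant for three or more peaks, nor the rate in $L^2$.

The proof rests on two lemmas, both under the hypotheses of Theorem 4.1.

**Lemma 4.3** Let $D$ be a deficient hill at a regular level $t$. Let $\ell$ be the infimum of $\int_\Gamma\nu(t-z)_+^2\,d\sigma$ over curves in $\Omega$ from $D$ to $\{z>t\}\setminus D$. Then $0<\ell<\infty$ and
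$$\liminf_{\gamma\to\infty}d_\gamma^2\log\gamma\ge6\pi\ell .$$

**Lemma 4.4** Let $\Gamma\subset\Omega$ be a smooth simple compact arc through all peaks, and let $0<\eta\le1/100$. Then

$$d_\gamma\le\left(\frac{2\pi\int_\Gamma\nu(t_*-z)_+^2\,d\sigma+o(1)}{(1/3-17\eta)\log\gamma}\right)^{1/2}+C\gamma^{-\eta/2}\qquad(\gamma\to\infty).$$

If $t_*=0$, the first term can be omitted.

**Proof of Lemma 4.3** By (1.2) there is a hill other than $D$ at level $t$. Hills at a regular level have disjoint closures, so $0<\ell<\infty$.

Let $\gamma_k\to\infty$, $u_k=u(a_k)$ with $|a_k|_{H^2}\le\gamma_k$, and $e_k=u_k-z$. Suppose that $\|e_k\|^2\log\gamma_k\to\lambda<\infty$. We must show that $\lambda\ge6\pi\ell$.

*Step 1: slicing.* Fix $\varepsilon\in(0,\ell/2)$ so small that
$$\int_{D\cap\{z>s\}}R<0\quad\text{for }t\le s\le t+3\varepsilon .$$
Put $W=\nu(t-z)_+^2$, and let $\rho_0(x)$ be the infimum of $\int W\,d\sigma$ over curves in $\Omega$ from $D$ to $x$. Then $|\nabla\rho_0|\le W$, $\rho_0=0$ on $D$, and $\rho_0\ge\ell$ on the other hills at level $t$. Composing with an inward deformation close to the identity and mollifying, we obtain $\rho\in C^\infty(\bar\Omega)$ with
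$$|\rho-\rho_0|\le\varepsilon,\qquad|\nabla\rho|\le W+\nu\varepsilon^2 .$$

For $r\in J=(\varepsilon,\ell-\varepsilon)$ we have $\{\rho<r\}\cap\{z>t\}=D$. The set $\Sigma_r=\{\rho=r\}$ lies in $\{z\le t\}$, where $|\nabla\rho|\le\nu(t+\varepsilon-z)^2$. Define

$$I_k(r)=\log\gamma_k\int_{\Sigma_r}\frac{|\nabla e_k|^2}{(t+\varepsilon-z)^2},$$

$$K_k(r)=\int_{\Sigma_r}\Big(a_k|\nabla u_k|^2+\frac{|\nabla a_k|^2+|D^2a_k|^2}{\gamma_k^2}+e_k^2\log\gamma_k\Big).$$

By the coarea formula and the energy bound $\int a_k|\nabla u_k|^2\le M^2$,

$$\int_JI_k\,dr\le\lambda+o(1),\qquad\int_JK_k\,dr\le C .$$

We claim that, for a.e. $r\in J$,

$$\liminf I_k(r)\ge6\pi\quad\text{along every subsequence on which }I_k(r)+K_k(r)\text{ is bounded.}\tag{4.1}$$

Granting this, $\liminf(I_k+\kappa K_k)\ge6\pi$ a.e. for each $\kappa>0$. Fatou's lemma gives $\lambda+C\kappa\ge6\pi(\ell-2\varepsilon)$. Letting $\kappa\to0$ and then $\varepsilon\to0$ proves the lemma.

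For a.e. $r$, Sard's theorem shows that $\Sigma=\Sigma_r$ is a compact smooth surface meeting $\partial\Omega$ transversally. For a.e. $r$, the restrictions of all $u_k$ and $\nabla a_k$ also belong to $H^1(\Sigma)$, with tangential derivatives given by restriction. Fix such an $r$ and a subsequence as in (4.1). Constants may now depend on these choices. Let $A_k$ be the area of $\Sigma\cap\{u_k>t+2\varepsilon\}$. By the bound on $K_k$,

$$A_k\le\mathcal H^2(\Sigma\cap\{e_k>\varepsilon\})\to0.\tag{4.2}$$

*Step 2: a fixed amount of flux crosses $\Sigma$.* Let $T=\tau^2$, where $\tau$ is smooth and nondecreasing, vanishes below $t+2\varepsilon$, and equals $1$ above $t+3\varepsilon$. Then $(T')^2\le CT$. The divergence theorem on $\{\rho<r\}$ and the inequality $a_k\ge\nu$ give

$$\int_\Sigma a_kT(u_k)|\nabla u_k|\ge\int_{\{\rho<r\}}\big(\nu T'(u_k)|\nabla u_k|^2-(f-cu_k)T(u_k)\big).$$

Since $u_k\to z$ in $H^1_0$, the right side tends to

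$$-\int_DR\,T(z)=-\int T'(s)\int_{D\cap\{z>s\}}R\ dx\,ds>0 .$$

By the Cauchy–Schwarz inequality and the bound on $K_k$, the numbers $X_k=\int_\Sigma a_kT(u_k)$ stay away from zero for large $k$.

*Step 3: the area that carries the flux.* Let $2\le p<\infty$. The embedding $H^1(\Sigma)\subset L^p(\Sigma)$ gives $|\nabla a_k|_{L^p(\Sigma)}\le C_p\gamma_k$. We apply the embedding $W^{1,1}(\Sigma)\subset L^2(\Sigma)$ to $a_kT(u_k)$, which vanishes outside a set of area $A_k$:

$$\begin{aligned}X_k&\le CA_k^{1/2}\int_\Sigma\big(a_kT(u_k)+a_kT'(u_k)|\nabla u_k|+T(u_k)|\nabla a_k|\big)\\&\le CA_k^{1/2}\big(X_k+X_k^{1/2}+C_p\gamma_kA_k^{1-1/p}\big).\end{aligned}$$

By (4.2) and Step 2, the first two terms can be absorbed on the left. Hence $\gamma_kA_k^{3/2-1/p}$ stays away from zero. As $p$ is arbitrary,

$$\log(1/A_k)\le\big(\tfrac23+o(1)\big)\log\gamma_k.\tag{4.3}$$

*Step 4: the energy on $\Sigma$.* The function
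$$\phi_k=\frac{(e_k-\varepsilon)_+}{t+\varepsilon-z}$$
vanishes on $\partial\Sigma$ and exceeds $1$ on a set of area $A_k$. By (4.2) and the embedding $H^1(\Sigma)\subset L^4(\Sigma)$, we have $|\phi_k|_{L^2(\Sigma)}=o(|\phi_k|_{H^1(\Sigma)})$. Also $|\nabla\phi_k|\le|\nabla e_k|/(t+\varepsilon-z)+C\phi_k$. Therefore

$$|\phi_k|^2_{H^1(\Sigma)}\le(1+o(1))\,I_k(r)/\log\gamma_k.\tag{4.4}$$

For $\alpha<4\pi$, Moser's inequality on compact surfaces [Ms, Fo] states that $\int_\Sigma e^{\alpha\phi^2}\le C_\alpha$ whenever $\phi$ vanishes on $\partial\Sigma$ and $|\phi|_{H^1(\Sigma)}\le1$. Applied to $\phi_k/|\phi_k|_{H^1(\Sigma)}$, it gives
$$\alpha\le|\phi_k|^2_{H^1(\Sigma)}\log(C_\alpha/A_k).$$
With (4.3) and (4.4) we obtain $\liminf I_k(r)\ge3\alpha/2$. Letting $\alpha\to4\pi$ proves (4.1). $\square$

For the remaining proofs we record three consequences of (H).

**(M1)** The components of $\{z=t\}$ and of $\{z\ge t\}$, $t>0$, have uniformly bounded intrinsic diameter. Indeed, $\bar\Omega$ is covered by finitely many coordinate balls in which $z$, up to a constant, is linear or a standard quadratic form. In each ball these sets have at most two components, of bounded intrinsic diameter.

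**(M2)** From each point a broken gradient line descends to $\partial\Omega$, because there is no local minimum. Its length is uniformly bounded, because $|\nabla z|^2$ is at least a constant times the distance from $z$ to the set of critical values.

**(M3)** A hill $D$ at a regular level $t$ has connected boundary. Indeed, $\{x\in\mathbf R^3:z<t\}$ is connected by (M2). By the Jordan–Brouwer theorem it lies outside each component of $\partial D$, while $D$ lies inside. A second component would then lie both inside and outside the first.

**Proof of Lemma 4.4** Constants are independent of $\gamma$, which is taken large. Put

$$h=\gamma^{-\eta},\qquad\varepsilon=\gamma^{-1/3}h^{-2},\qquad r_0=\varepsilon h^{-3},\qquad r_1=h^{12},$$
$$\Lambda=\log(r_1/r_0)=(\tfrac13-17\eta)\log\gamma .$$

*Step 1: a comparison function.* Let $\chi(r)=\min\{1,\Lambda^{-1}(\log(r_1/r))_+\}$ and

$$\hat z=z+\chi(\operatorname{dist}(\cdot,\Gamma))\,(t_*-z)_+ .$$

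Then $|\nabla\hat z|\le C/r_0$ and $|\hat z-z|_{L^2}\le Cr_1$. Integration in tubular coordinates gives

$$\|\hat z-z\|^2=\Lambda^{-1}\Big(2\pi\int_\Gamma\nu(t_*-z)_+^2\,d\sigma+o(1)\Big).\tag{4.5}$$

Here the main term comes from $|\nabla\chi|^2$. The two end caps and all other terms contribute $O(r_1)$. If $t_*=0$, then $\hat z=z$.

Let $s_0=0$, $s_1\in(h/2,h)$, and $s_j=s_1+(j-1)h$ for $j\ge1$. Put $P=\bigcup_{j\ge1}[s_j-2h^2,s_j+2h^2]$. A given number lies in $P$ for at most a fraction $8h$ of the values of $s_1$. By averaging, we can choose $s_1$ so that all $s_j$ are regular values of $z$ and
$$\int_{\{\hat z\in P\}}|\nabla\hat z|^2\le Ch.$$
Define $S$ by $S(0)=0$ and $S'=1-1_P$, and let $y=S\circ\hat z$. Then

$$\|y-\hat z\|^2\le Ch,\qquad|y-z|_{L^2}\le Ch.\tag{4.6}$$

By (4.5) and (4.6) it suffices to prove $d_\gamma\le\|y-z\|+C\sqrt h$. We may assume $d_\gamma\ge\|y-z\|$. Apply Lemma 2.1 with $d=d_\gamma$ and the set $B$ of smooth $b\ge0$ with $|b|_{H^2}\le\gamma/2$. We obtain $v$ with $\|v\|\le M$ and

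$$d_\gamma(d_\gamma-\|y-z\|)\le\int R\,(v-y),$$

$$\int b\,(|\nabla v|^2-|\nabla y|^2)\le C\gamma^{-1}|b|_{H^2}\quad\text{for all smooth }b\ge0.\tag{4.7}$$

In view of (4.6), it remains to prove

$$\int Rv\le\int Rz+Ch.\tag{4.8}$$

*Step 2: gradient bounds.* Let $\omega_\varepsilon$ be a standard even mollifier of radius $\varepsilon$. Put
$$v_\varepsilon=v*\omega_\varepsilon,\qquad g=\big((|\nabla v|^2-|\nabla y|^2)*\omega_\varepsilon\big)_+^{1/2}.$$
By Jensen's inequality,

$$|\nabla v_\varepsilon|\le(|\nabla y|^2*\omega_\varepsilon)^{1/2}+g.\tag{4.9}$$

For a measure $\mu\ge0$, the choice $b=\omega_\varepsilon*(1_{\{g>0\}}\mu)$ makes the left side of (4.7) equal to $\int g^2d\mu$. For Lebesgue measure we have $|b|_{H^2}\le C\varepsilon^{-2}$, and so
$$\int g^2dx\le C\gamma^{-1/3}h^4\le Ch^{24}.$$

Next let $\mu$ be arclength on a curve $\Gamma'$ with $\mu(B(x,r))\le Cr$ for all balls. Then $|D^jb|_{L^\infty}\le C\varepsilon^{-2-j}$ and $|D^jb|_{L^1}\le C\varepsilon^{-j}$. Hence $|b|_{H^2}\le C\varepsilon^{-3}=C\gamma h^6$, and

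$$\int_{\Gamma'}g\,d\sigma\le Ch^3.\tag{4.10}$$

Put $\tilde v=v_\varepsilon*\omega_{h^3}$, so that $|v-\tilde v|_{L^2}\le Ch^3$. The integral of $g$ is $O(h^{12})$. So is the integral of $|\nabla v_\varepsilon|$ over the $2r_1$-neighborhood of $\Gamma$. Since $\omega_{h^3}\le Ch^{-9}$, and $y=S\circ z$ outside the $r_1$-neighborhood, (4.9) gives

$$|\nabla\tilde v(x)|\le|\nabla(S\circ z)|_{L^\infty(B(x,2h^3))}+Ch^3 .$$

Thus $\tilde v$ is uniformly Lipschitz, and

$$|\nabla\tilde v|\le|\nabla z|+Ch^3\ \text{ in }\bar\Omega,\qquad|\nabla\tilde v|\le Ch^3\ \text{ on }\{z=s_j\},\ j\ge1.\tag{4.11}$$

Since $\tilde v$ vanishes at distance $2h^3$ from $\Omega$, we also have $|\tilde v|\le Ch^3$ on $\partial\Omega$.

*Step 3: reduction to a step function.* By (M1), (M3) and (4.11), each hill $D$ at a level $s_j$ has a number $v_D$ with $|\tilde v-v_D|\le Ch^3$ on $\partial D$. Let $D^-$ be the hill at level $s_{j-1}$ containing $D$. For $j=1$ put $D^-=\Omega$ and $v_\Omega=0$. Integrating (4.11) along the lines of (M2), we find

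$$|v_D-v_{D^-}|\le s_j-s_{j-1}+Ch^3\tag{4.12}$$

and

$$\Big|\tilde v-\sum_D(v_D-v_{D^-})1_D\Big|\le Ch\quad\text{in }\Omega .\tag{4.13}$$

The sum runs over the hills at all levels $s_j$, $j\ge1$. At each point it telescopes to the number attached to the smallest of these hills containing the point, or to $0$ if there is none.

*Step 4: the arc links the hills below $t_*$.* Let $s=s_j\le t_*-h$ with $j\ge1$. We claim that

$$|v_D-v_{D'}|\le Ch^3\quad\text{for all hills }D,D'\text{ at level }s.\tag{4.14}$$

Since $\Gamma$ visits every hill, $D$ and $D'$ are connected by a chain of hills in which consecutive members are joined by a subarc of $\Gamma$ lying in $\{z\le s\}$. The chain has at most as many members as there are peaks. It therefore suffices to show that $|\tilde v(x)-\tilde v(x')|\le Ch^3$ for the endpoints $x,x'\in\{z=s\}$ of such a subarc.

Let $e(\sigma)$ be a fixed smooth unit normal field along $\Gamma$. On the subarc define

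$$\alpha(\sigma)=\frac{s-z(\Gamma(\sigma))}{t_*-z(\Gamma(\sigma))}\in[0,1),\qquad r(\sigma)=r_1\exp(-\Lambda\alpha(\sigma)),$$
$$\Gamma'(\sigma)=\Gamma(\sigma)+r(\sigma)e(\sigma).$$

Then $\chi(r(\sigma))=\alpha(\sigma)$, so $|\hat z-s|\le Cr_1$ on $\Gamma'$. Also $|r'|\le Cr_1\Lambda/h\to0$.

Denote by $e,e'$ the normals at $x,x'$. The curve $\Gamma'$ ends at $x+r_1e$ and $x'+r_1e'$. Prolong it along the normals to $\bar x=x+3h^3e$ and $\bar x'=x'+3h^3e'$. Prolong it further by segments to arbitrary points $\xi\in B(\bar x,h^3)$ and $\xi'\in B(\bar x',h^3)$. On the added pieces, $\hat z=z=s+O(h^3)$.

Since $\varepsilon|\nabla\hat z|\le Ch^3$, we have $|\hat z-s|\le Ch^3<2h^2$ within distance $\varepsilon$ of the prolonged curve. Hence $y$ is constant there. The curve satisfies the hypothesis of (4.10) uniformly, so (4.9) gives
$$|v_\varepsilon(\xi)-v_\varepsilon(\xi')|\le Ch^3.$$
Averaging over $\xi$ and $\xi'$ yields $|\tilde v(\bar x)-\tilde v(\bar x')|\le Ch^3$. As $\tilde v$ is uniformly Lipschitz, (4.14) follows.

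*Step 5: summation.* We assert that

$$\sum_{D\text{ at level }s_j}(v_D-v_{D^-})\int_DR\le(s_j-s_{j-1})\int_{\{z>s_j\}}R+Ch^3\tag{4.15}$$

unless $t_*-h<s_j\le t_*$. If $s_j>t_*$, no hill at that level is deficient, and (4.15) follows from (4.12). If $s_j\le t_*-h$, all increments $v_D-v_{D^-}$ at that level agree up to $Ch^3$ by (4.14). Then (4.15) follows from (4.12) and (1.2).

At most one level remains, and for it (4.15) holds with error $Ch$. There are $O(1/h)$ levels with hills, and
$$\sum_j(s_j-s_{j-1})1_{\{z>s_j\}}=z+O(h).$$
Summing (4.15) and using (4.13) gives (4.8). $\square$

**Proof of Theorem 4.1** Part (i) is Lemma 4.4 with $t_*=0$ and $\eta=1/100$.

Since $n=3$, the infimum defining $L$ may be taken over smooth simple arcs. Letting $\eta\to0$ in Lemma 4.4 gives the upper bound in (ii).

If $D$ is deficient at level $t$, then $D\cap\{z>s\}$ has a deficient component for all $s$ slightly larger than $t$. Hence there are regular levels with deficient hills, and they accumulate at $t_*$ from below. Lemma 4.3 now gives the lower bound in (ii).

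Suppose that there are exactly two peaks. By (1.2), every level with a deficient hill has two hills. Hence there are two hills at all levels slightly below $t_*$. Let $t_*-\delta$ be such a level, chosen regular. Let $t\in(t_*-\delta,t_*)$ be a regular level with a deficient hill, and let $\ell(t)$ be the number in Lemma 4.3.

A curve joining the two hills at level $t$ contains a subarc in $\{z\le t_*-\delta\}$ which joins the boundaries of the two hills at level $t_*-\delta$. On this subarc,
$$t-z\ge\Big(1-\frac{t_*-t}\delta\Big)(t_*-z).$$
By (M1), the subarc can be prolonged to the peaks by curves of bounded length in $\{z\ge t_*-\delta\}$. Therefore

$$L\le\Big(1-\frac{t_*-t}\delta\Big)^{-2}\ell(t)+C\delta^2 .$$

Let $t\to t_*$ and then $\delta\to0$. Lemma 4.3 yields $\liminf d_\gamma^2\log\gamma\ge6\pi L$, which proves (iii). $\square$

## 5. Regularized Problems and Small Modelling Errors

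Let $N(a)=|\nabla a|_{L^2}^2+|D^2a|_{L^2}^2$ be the regularization term of [CK]. We drop the norm bound and consider

$$(P)^\beta\qquad\text{minimize }\ \|u(a)-z\|^2+\beta N(a)\quad\text{over }a\in H^2,\ a\ge\nu .$$

**Corollary 5.1** Under the hypotheses of Theorem 4.1(iii), $(P)^\beta$ has a solution for all small $\beta>0$. Every choice of solutions $a^\beta$ satisfies

$$|a^\beta|_{H^2}=\beta^{-1/2+o(1)},\qquad\|u(a^\beta)-z\|^2=\frac{12\pi L+o(1)}{\log(1/\beta)}\qquad(\beta\to0).$$

An example in [CK, Remark 5.5] shows that a small error in $f$ can destroy attainability. The next result shows that, even when the true coefficient lies strictly above $\nu$, such an error can lead to the logarithmic law. The constant in that law does not decrease with the error.

**Proposition 5.2** Let $z$ satisfy (H) and have exactly two peaks $p_1,p_2$, with $z(p_1)>z(p_2)$. Suppose that $z$ solves (1.1) for a source $f^0$ and a coefficient $a^0\in H^2$ with $a^0>\nu$ on $\bar\Omega$. Then there are sources $f_k\to f^0$ in $L^2$ such that the following holds for the model with source $f_k$.

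(i) If $n=2$, then $z$ has positive $L^2$ distance from $V_\infty$.

(ii) If $n=3$, then $d_\gamma^2\log\gamma\to6\pi L>0$, where $t_*=z(p_2)$. In particular $L$ is independent of $k$.

**Proof of Corollary 5.1** Let $\mu_\beta$ be the infimum in $(P)^\beta$. The choice $\gamma=\beta^{-1/2}/\log(1/\beta)$ gives

$$\mu_\beta\le d_\gamma^2+C\beta\gamma^2=\frac{12\pi L+o(1)}{\log(1/\beta)}.\tag{5.1}$$

Suppose that the cost of $a$ is at most $\|z\|^2/4$. Then $\|u(a)\|\ge\|z\|/2$, and the inequality $(\min a)\,|\nabla u(a)|_{L^2}^2\le(f,u(a))$ shows that $\min a\le C$. Since $\operatorname{osc}a\le CN(a)^{1/2}$, we get
$$|a|_{H^2}\le C(1+N(a)^{1/2})\le C\beta^{-1/2}.$$
For small $\beta$, minimizing sequences are therefore bounded in $H^2$. A subsequence converges weakly in $H^2$ and uniformly, and its limit is a solution.

Put $\gamma_\beta=|a^\beta|_{H^2}\le C\beta^{-1/2}$. Then
$$d_{\gamma_\beta}^2\le\|u(a^\beta)-z\|^2\le\mu_\beta .$$
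Since $d_\gamma$ is positive and nonincreasing, $\gamma_\beta\to\infty$. Theorem 4.1(iii) and (5.1) give $\log\gamma_\beta\ge(\frac12-o(1))\log(1/\beta)$. Both assertions follow. $\square$

**Proof of Proposition 5.2** The residual for the source $f^0$ is $R^0=-\operatorname{div}((a^0-\nu)\nabla z)\in L^2$. At regular levels,

$$q(t):=\int_{\{z>t\}}R^0=\int_{\{z=t\}}(a^0-\nu)|\nabla z|\,d\mathcal H^{n-1}.$$

The function $q$ is continuous, hence nonnegative. Every level in $[0,z(p_2)]$ contains a regular point, so $q$ has a positive lower bound on this interval.

For large $k$, let $D_k$ be the hill containing $p_2$ at level $z(p_2)-1/k$, and put
$$f_k=f^0-(|R^0|+1)1_{D_k}.$$
The sets $D_k$ shrink to $p_2$, so $f_k\to f^0$ in $L^2$. The new residual is at most $-1$ on $D_k$. Hence the hill containing $p_2$ is deficient at all levels just below $z(p_2)$. For $n=2$, assertion (i) follows from Theorem 3.2 and Remark 3.3.

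At levels $t\ge z(p_2)$ there is at most one hill, and on it the residual is unchanged. At lower levels, (1.2) holds for large $k$ because of the lower bound on $q$. Thus (1.2) holds at all levels and $t_*=z(p_2)$. Theorem 4.1 gives (ii). $\square$
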